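# Lower Bounds for Learning the Majority Concept in a Mixture of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning when each example is classified by one of $k$ monotone disjunctions over $n$ variables, chosen at random with fixed probabilities. Blum and Chalasani showed that a disjunction chosen with probability bounded above $1/2$ can be learned in time $n^{O(k)}$. They asked whether polynomial time suffices when $k=n$.

We show that for statistical query algorithms the exponent must grow linearly with $k$, even if the majority concept classifies 99% of the examples. For an error bound depending only on $k$, a learner needs either tolerance $n^{-\Omega(k)}$ or $2^{n^{\Omega(1)}}$ queries. The statistical query complexity is therefore $n^{\Theta(k)}$.

For arbitrary polynomial-time learners, again with an error bound depending only on $k$, the planted satisfiability conjecture of Feldman, Perkins and Vempala implies that $n^{\Omega(k)}$ examples are needed. The hardness of sparse noisy parity equations, at every constant noise rate, implies that $n^{\Omega(k^{1/4})}$ examples are needed. Under either assumption, the question of Blum and Chalasani has a negative answer.

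## 1 INTRODUCTION

Errors in labeled data often come from sources that follow simple rules of their own. Suppose a clerk flags every letter containing a word from a private list. Now and then a letter goes to one of a few substitutes, each of whom keeps a different list. We see the letters and the flags, but not who handled each letter, and we would like to imitate the regular clerk.

This is the *mixture* model of Blum and Chalasani [BC92], which underlies their algorithms for switching concepts. They write a mixture of $k$ monotone disjunctions as a probabilistic decision list with terms of size $k$. An algorithm of Kearns and Schapire [KS90] then learns the majority concept in time $n^{O(k)}$. Their paper ends by asking for an efficient algorithm for a mixture of $n$ disjunctions, as a step toward learning disjunctions in Sloan's malicious misclassification model [Slo88], now usually called Massart noise.

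There are reasons to hope for an exponent much smaller than $k$. The algorithm learns the whole mixture, although only one disjunction is wanted. Also, under the uniform distribution the negative examples form a mixture of $k$ subcubes, which for fixed $k$ can be learned in time $n^{O(\log k)}$ by an algorithm of Chen and Moitra [CM19].

The earlier lower bounds we know of leave this hope open. Chen, Koehler, Moitra and Yau [CKMY20], building on Feldman's work on conjunctions [Fel11], give a superpolynomial statistical query bound for reaching optimal error under Massart noise. Stronger statistical query and cryptographic bounds are known for halfspaces [DK22, NT22, DKMR22]. These results do not require the noise to come from a few disjunctions. Feldman and Kothari [FK14] study mixtures of disjunctions under the name *coverage functions*, and show that learning them is as hard as learning disjoint DNF. Applied to parities, this gives a statistical query bound of $n^{\Omega(\log k)}$, for mixtures that have no majority concept.

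We show that the linear exponent of [BC92] is the right one for statistical query algorithms. Fix $k\ge5$ and $0<\eta\le 1/4$, and promise that the majority concept has probability at least $1-\eta$. Let $t=\lfloor (k-1)/2\rfloor$. Each of the following holds for some error bound $\epsilon>0$ depending only on $k$ and $\eta$, and for every fixed $\delta\in(0,1)$.

- A statistical query algorithm with tolerance $n^{-(1-\delta)t/2}$ needs $2^{\Omega(n^\delta)}$ queries (Section 4). This is unconditional. In the other direction, $n^{O(k)}$ queries of tolerance $\Omega(n^{-k})$ suffice.
- Under the planted satisfiability conjecture of [FPV18], no polynomial-time algorithm learns from $O(n^{t/2-\delta})$ examples (Section 5.1).
- Under the assumption that sparse noisy parity equations are hard at every constant noise rate, polynomial-time algorithms need $n^{\Omega(k^{1/4})}$ examples for large $k$ (Section 5.2).

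For $k=n$ and $\epsilon=1/n$ we also prove a statistical query bound of $n^{\Omega(\log n)}$. In none of these results must the hypothesis be a disjunction. The error bound is always small compared with $\eta$. This is necessary, since error $O(\eta)$ can be reached in polynomial time [DGT19].

Our starting point is a DNF formula of Minsky and Papert [MP69] that has $t$ terms and is not the sign of any polynomial of degree less than $t$. By duality, there is a distribution under which its value is uncorrelated with all such polynomials. This does not yet make learning hard, because the unlabeled examples can reveal the formula. Indeed, general statistical query algorithms can beat lower bounds of this kind [DKR25, Pat26].

The main idea is to place the hard distribution inside a small hidden subcube, which we call the *gate*. The complement of the gate is a disjoint union of only $t$ terms. By spending $t$ more minority concepts, we can therefore make the label probability exactly constant outside the gate. We are then free to choose the distribution there, and we choose it to cancel all the low-order information in the unlabeled examples.

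## 2 NOTATION AND DEFINITIONS

A *mixture* $\mathrm{MIX}(c_1,\dots,c_k;p_1,\dots,p_k)$ labels an example $x\in\{0,1\}^n$ by drawing $i$ with probability $p_i$ and returning $c_i(x)$. The $c_i$ are monotone disjunctions, and the empty disjunction is allowed. Examples are drawn independently from an unknown distribution $\mathcal D$.

In the problem $\mathrm{MAJ}(k,\eta,\epsilon)$, the mixture has at most $k$ concepts and $p_1\ge1-\eta$. With probability at least $3/4$, the learner must output a boolean function $h$ with $\mathbf{Pr}_{x\sim\mathcal D}[h(x)\ne c_1(x)]\le\epsilon$. A polynomial-time learner must output a hypothesis that can be evaluated in polynomial time. Our lower bounds assume $0<\eta\le1/4$, and they hold even if the learner is told the $p_i$.

A *statistical query* algorithm [Kea98] with tolerance $\tau$ sees no examples. It submits functions $\phi(x,y)$ with values in $[-1,1]$, where $y$ is the label, and receives their expectations to within $\tau$. It must succeed for all legal answers. We place no limit on its computation.

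For a function on a boolean cube, $\mathbf E$ denotes the uniform average unless another distribution is indicated. Let $\chi_S(v)=(-1)^{\sum_{j\in S}v_j}$ and $\hat Q(S)=\mathbf E[Q\chi_S]$. A *density* is a nonnegative function of average 1, and we identify it with the distribution it defines. A function $Q$ is *$t$-flat* if $\hat Q(S)=0$ whenever $0<|S|<t$. The $t$-flat functions form a linear space, and a density is $t$-flat exactly when every $t-1$ bits are uniformly distributed. A *term* is a conjunction of literals, viewed as a 0/1 function.

Let $T_1,\dots,T_r$ be terms on $\{0,1\}^m$. A *witness of order $t$* for them is a function $\psi:\{0,1\}^m\to[-1,1]$ such that:

1. $\hat\psi(S)=0$ whenever $|S|<t$, including $S=\emptyset$.
2. $\psi(z)>0$ if $z$ satisfies some $T_i$, and $\psi(z)<0$ otherwise.

Its *strength* is $\sigma=\mathbf E[\psi T_1]$.

## 3 CONSTRUCTING A HARD MIXTURE

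We work first with terms over a fixed number of bits. We find a witness, add the gate, and then convert the terms to monotone disjunctions over $n$ variables.

### 3.1 A WITNESS WITH FEW TERMS

The next two lemmas give a dual form of the Minsky–Papert bound. The first follows Špalek's dual polynomial for OR [Spa08], and the second adapts a product construction of Sherstov [She14]. We include proofs because we need a witness that is nowhere zero.

**Lemma 1** *Let $t\ge2$ and $\ell=9t^2$. There are probability mass functions $A,B$ on $\{0,1\}^\ell$ such that $A(0)=0$, $B(0)=2/3$, both are positive at all other points, and every polynomial of degree less than $t$ has the same expectation under both.*

**Proof:** Consider the $t+1$ integers $Y=\{0,1\}\cup\{9j^2:1\le j\le t-1\}$. For $a\in Y$ let
$$\omega_a=\prod_{a'\in Y\setminus\{a\}}\frac1{a'-a}.$$
Lagrange interpolation gives $\sum_a\omega_a q(a)=0$ for every univariate polynomial $q$ of degree less than $t$. We have $\omega_0>0$ and $\omega_1<0$. From the identity
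$$\prod_{1\le i\le t-1,\ i\ne j}|i^2-j^2|=\frac{(t-1-j)!\,(t-1+j)!}{2j^2}$$
we get
$$\frac{|\omega_{9j^2}|}{\omega_0}=\frac{2}{9j^2-1}\cdot\frac{((t-1)!)^2}{(t-1-j)!\,(t-1+j)!}\le\frac1{4j^2}.$$
These ratios sum to less than $1/2$, so $\omega_0$ is more than $2/3$ of the total positive weight.

Spread each $\omega_a$ evenly over the points of Hamming weight $a$. The positive and negative parts have equal mass. Normalize them to distributions $B'$ and $A'$ respectively. The average of a polynomial of degree less than $t$ over the points of weight $a$ is a polynomial in $a$ of degree less than $t$. So $A'$ and $B'$ agree on all such polynomials. Also $A'(0)=0$ and $B'(0)>2/3$.

Finally, mix each of $A'$ and $B'$ with the uniform distribution on nonzero points. Use the same positive proportion for both, chosen so that $B(0)=2/3$. ■

**Lemma 2** *Divide $m=9t^3$ bits into $t$ blocks of length $9t^2$, and let $T_i$ say that block $i$ is all zero. These $t$ terms have a witness of order $t$ and strength at least $2^{-m}3^{-t}$.*

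**Proof:** Let $\mathbf 1_0$ be the indicator of the zero block, and define
$$\psi=B^{\otimes t}-(B-\mathbf 1_0)^{\otimes t}-A^{\otimes t}.$$
Suppose $|S|<t$, and sum each of the three products against $\chi_S$. The first and third sums agree block by block, by Lemma 1. The second is zero, because $S$ misses some block and $B-\mathbf 1_0$ sums to zero on that block. Thus $\hat\psi(S)=0$.

If no block of $z$ is zero, the first two products cancel, and $\psi(z)=-A^{\otimes t}(z)\in[-1,0)$. If exactly $j\ge1$ blocks are zero, then $\psi(z)$ is $(2/3)^j-(-1/3)^j$ times the product of $B$ over the other blocks. This lies in $(0,1]$. In particular $\psi(0)\ge3^{-t}$, which gives the bound on the strength. ■

### 3.2 ADDING A GATE

Let $\psi$ be any witness of order $t$ and strength $\sigma>0$ for terms $T_1,\dots,T_r$ on $m$ bits. Add $g\ge t$ new bits $u$, and write $v=(u,z)\in\{0,1\}^M$ with $M=g+m$. The gate $G$ is the term "$u=0$." For $1\le j\le g$, let $C_j$ be the term "$u_1=\dots=u_{j-1}=0$ and $u_j=1$." Note that $\sum_j C_j=1-G$.

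Let $k=g+r+1$, $\beta=\eta/(2k)$ and $\theta=2\beta$. We use the following $k$ terms.

| Term | Probability |
|---|---|
| $GT_1$ | $p_1=1-(g+2r-1)\beta$ |
| $GT_2,\dots,GT_r$ | $2\beta$ each |
| $C_1,\dots,C_g$ | $\beta$ each |
| the constant 1 | $\beta$ |

We have $p_1\ge1-\eta$. To label $v$, draw one of these terms and return 0 if it is satisfied, and 1 otherwise. (The disjunctions will be the negations of the terms.) The probability of label 0 is
$$f(u,z)=\theta+G(u)F(z),\qquad\text{where}\quad F=p_1T_1+2\beta\sum_{i\ge2}T_i-\beta .$$
Observe that $0<f<1$ everywhere, that $\beta\le|F|\le1$, and that $F$ has the same sign as $\psi$. Hence
$$w(z)=\frac{\beta\,\psi(z)}{F(z)}\in(0,1].$$

A *completion* is a strictly positive $t$-flat function $W$ on $\{0,1\}^M$ with $W(0,z)=w(z)$ for all $z$. One always exists, namely
$$W(u,z)=1-(-1)^{u_1+\dots+u_g}\,\bigl(1-w(z)\bigr).\tag{1}$$
Its values are $w(z)$ and $2-w(z)$, its average is 1, and each of its nonconstant characters involves all $g$ bits of $u$. We will use a different completion in Section 5.2.

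**Lemma 3** *Let $W$ be a completion and $Z=\mathbf E[W]$. Draw $v$ from the density $W/Z$ and label it as above. Then:*

*(a) The label is 0 with probability $\theta$.*

*(b) Given the label $y$, the point $v$ has the strictly positive $t$-flat density*
$$Q_y=\frac{W+\lambda_yG\psi}{Z},\qquad \lambda_0=\frac12,\quad\lambda_1=-\frac{\beta}{1-\theta}.$$

*(c) The probability $\mu$ that $v$ satisfies $GT_1$ is at least $2^{-g}\beta\sigma/Z$.*

**Proof:** Since $f-\theta$ vanishes outside the gate, $W\cdot(f-\theta)=GwF=\beta G\psi$. Therefore
$$Wf=\theta W+\beta G\psi,\qquad W\cdot(1-f)=(1-\theta)W-\beta G\psi.$$
The functions $G$ and $\psi$ depend on disjoint sets of bits. So all Fourier coefficients of $G\psi$ of order less than $t$ vanish, including its average. This gives (a), the formula for $Q_y$, and its flatness. Positivity follows from $W>0$ and $0<f<1$. For (c), we have $w\ge\beta\psi$ wherever $T_1=1$, so $\mu=2^{-g}\mathbf E[wT_1]/Z\ge2^{-g}\beta\sigma/Z$. ■

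With the witness of Lemma 2 and $g=t$, the mixture has only $2t+1$ terms. Yet any $t-1$ bits of $v$ are uniform and independent of the label.

### 3.3 FROM TERMS TO MONOTONE DISJUNCTIONS

We hide $v$ by encoding each bit as a literal over a secret assignment, as in the hardness results for DNF of [DS16, DV21].

Let $N=\lfloor n/(2M)\rfloor$. We use variables $x_{j,i,e}$ with $1\le j\le M$, $1\le i\le N$ and $e\in\{0,1\}$. Any remaining variables are always 0. Let $X_N$ be the set of examples that set exactly one variable $x_{j,i_j,e_j}$ to 1 for each $j$. A *secret* is a matrix $s\in\{0,1\}^{M\times N}$. It maps $x\in X_N$ to the point $v_s(x)$ whose $j$th bit is $s_{j,i_j}\oplus e_j$. If $x$ is uniform in $X_N$, then $v_s(x)$ is uniform.

For a term $T$ requiring $v_j=a_j$ for all $j\in J$, define
$$c_{T,s}=\bigvee\{x_{j,i,e}:\ j\in J,\ s_{j,i}\oplus e\ne a_j\}.$$
On $X_N$ we have $c_{T,s}(x)=1-T(v_s(x))$. The table above thus gives a mixture of $k$ monotone disjunctions, with majority concept $c_1=c_{GT_1,s}$.

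Draw $x\in X_N$ with probability proportional to $W(v_s(x))$, and label it by this mixture. Call the resulting distribution of labeled examples $\mathcal P_s$. By Lemma 3, we can also sample $\mathcal P_s$ by choosing $y=0$ with probability $\theta$ and then choosing $x$ with density $Q_y(v_s(x))$ relative to the uniform distribution on $X_N$. Let $\mathcal P_*$ be the distribution in which $y$ is chosen in the same way and $x$ is uniform in $X_N$, independently of $y$.

**Lemma 4** *For a hypothesis $h$, let $\phi_h(x,y)=(1-h(x))(1-y-\theta)$. Its expectation under $\mathcal P_*$ is 0. If $h$ differs from $c_1$ with probability at most $\mu/4$ under $\mathcal P_s$, then its expectation under $\mathcal P_s$ is at least $\mu/4$.*

**Proof:** The first claim follows from independence. Under $\mathcal P_s$, the event $c_1(x)=0$ has probability $\mu$, and on it $f\ge1-\eta$. So $\phi_{c_1}$ has expectation at least $\mu(1-\eta-\theta)\ge\mu/2$. Replacing $c_1$ by $h$ changes this by at most $\mu/4$. ■

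## 4 LEARNING WITH STATISTICAL QUERIES

We show that for almost all secrets, a given query cannot tell $\mathcal P_s$ from $\mathcal P_*$. As in the analysis of planted satisfiability in [FPV18], the tool is the hypercontractive inequality [OD14, Theorem 9.21]. It says that a polynomial $R$ of degree at most $d$ in independent uniform signs satisfies $\|R\|_q\le(q-1)^{d/2}\|R\|_2$ for all $q\ge2$.

**Lemma 5** *Let $2\le q\le N$ and $\tau_0=2^{M+1}(q/N)^{t/2}$, and suppose $\tau_0<\mu/4$. A statistical query algorithm with tolerance at least $\tau_0$ that learns $c_1$ to error $\mu/4$ under every $\mathcal P_s$ must make at least $2^{q-1}$ queries.*

**Proof:** Fix a query $\phi$, and let $\Delta(s)$ be its expectation under $\mathcal P_s$ minus its expectation under $\mathcal P_*$. Since each $Q_y$ is a $t$-flat density,
$$\Delta(s)=\sum_y\mathbf{Pr}[y]\sum_{|S|\ge t}\hat Q_y(S)\,R_{S,y}(s),\qquad R_{S,y}(s)=\mathbf E_{x\in X_N}\bigl[\phi(x,y)\chi_S(v_s(x))\bigr].$$
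Condition on the indices $(i_j)_{j\in S}$. This expresses $R_{S,y}$ as a combination of the $N^{|S|}$ distinct monomials $\prod_{j\in S}(-1)^{s_{j,i_j}}$, with coefficients of absolute value at most $N^{-|S|}$. For uniform $s$ we thus have $\|R_{S,y}\|_2\le N^{-|S|/2}$, and so $\|R_{S,y}\|_q\le(q/N)^{|S|/2}\le(q/N)^{t/2}$. Since $|\hat Q_y(S)|\le1$, it follows that $\|\Delta\|_q\le\tau_0/2$. Markov's inequality gives
$$\mathbf{Pr}_s\bigl[|\Delta(s)|>\tau_0\bigr]\le2^{-q}.\tag{2}$$

Consider the oracle that returns the expectation under $\mathcal P_*$ whenever that answer is legal, and the true expectation otherwise. Suppose the algorithm makes at most $L$ queries. Fix its random choices and run it with the answers of $\mathcal P_*$. This determines at most $L$ queries and a hypothesis $h$, none of which depend on $s$.

Apply (2) to these queries and to $\phi_h$. For all but an $(L+1)2^{-q}$ fraction of secrets, the real run is the same as this one, and $\phi_h$ has expectation at most $\tau_0<\mu/4$ under $\mathcal P_s$. By Lemma 4 the algorithm fails on those secrets. Averaging over its random choices gives $(L+1)2^{-q}\ge3/4$, so $L\ge2^{q-1}$. ■

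**Theorem 6** *Fix $k\ge5$, $\eta\in(0,1/4]$ and $\delta\in(0,1)$, and let $t=\lfloor(k-1)/2\rfloor$. There is an $\epsilon\ge\eta\,2^{-O(k^3)}$, depending only on $k$ and $\eta$, such that every statistical query algorithm for $\mathrm{MAJ}(k,\eta,\epsilon)$ with tolerance at least $n^{-(1-\delta)t/2}$ makes $2^{\Omega(n^\delta)}$ queries. The constant in the $\Omega$ depends on $k$.*

**Proof:** Use the witness of Lemma 2, $g=t$, and completion (1). The mixture has $2t+1\le k$ concepts, and $\mu\ge2^{-t}\beta\,2^{-9t^3}3^{-t}$. Put $\epsilon=\mu/4$.

Since $M$ depends only on $k$, we may take $q$ to be a small constant times $n^\delta$ so that $\tau_0\le n^{-(1-\delta)t/2}$. For large $n$ we have $2\le q\le N$ and $\tau_0<\mu/4$, so Lemma 5 applies. ■

In particular, suppose the number of concepts is allowed to tend to infinity with $n$, however slowly. Then no statistical query algorithm has both its number of queries and its inverse tolerance polynomial in $n$ and $1/\epsilon$. For the case $k=n$ raised in [BC92], a simpler witness gives an explicit bound.

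**Theorem 7** *For fixed $\eta\in(0,1/4]$, every statistical query algorithm for $\mathrm{MAJ}(n,\eta,1/n)$ needs either tolerance $n^{-\Omega(\log n)}$ or $2^{n^{\Omega(1)}}$ queries.*

**Proof:** Let $m=g=t=\lfloor\frac14\log_2n\rfloor$. Take one term for each point of even parity in $\{0,1\}^t$. The function $(-1)^{z_1+\dots+z_t}$ is a witness of order $t$ and strength $2^{-t}$. Use completion (1).

For large $n$ the mixture has $2^{t-1}+t+1\le n^{1/4}$ concepts, so $\mu\ge\eta n^{-3/4}/2\ge4/n$. Apply Lemma 5 with $q=\sqrt N$. Then $\tau_0=2^{2t+1}N^{-t/4}=n^{-\Omega(\log n)}$, which is less than $\mu/4$. ■

The method of [BC92, KS90] can be carried out with statistical queries, so Theorem 6 is tight up to a constant factor in the exponent.

**Theorem 8** *For $0<\alpha\le1/2$, the problem $\mathrm{MAJ}(k,\frac12-\alpha,\epsilon)$ can be solved with queries of tolerance $\tau=\Theta(\epsilon^2\alpha^2/(n+1)^k)$, in time polynomial in $1/\tau$.*

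We verify this in the appendix.

## 5 LEARNING WITH ARBITRARY POLYNOMIAL-TIME ALGORITHMS

In this section $k$ and $\eta$ are constants, and hence so are $M$ and $\mu$. We take $\epsilon=\mu/4$. By decreasing $\eta$ we may assume it is rational. All sampling probabilities below can then be taken to be fixed rational numbers.

A polynomial-time learner that uses $L$ examples gives the following test.

**Algorithm** Test-Mixture:

1. *Run the learner on $L$ examples to obtain $h$. Cut off the learner, and each evaluation of $h$, at its time bound, with default output 0.*
2. *Estimate the expectation of $\phi_h$ from a sufficiently large constant number of new examples.*
3. *Accept if the estimate is at least $\mu/8$.*

By Lemma 4 and Hoeffding bounds, the test accepts each $\mathcal P_s$ with probability at least $0.74$. Its probability of accepting $\mathcal P_*$ can be made smaller than any given positive constant. It remains to produce these two distributions from a problem believed to be hard.

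### 5.1 A REDUCTION FROM PLANTED SATISFIABILITY

Let $Q$ be a distribution on $\{0,1\}^K$, and let $s$ be an assignment to $N'$ unknowns. A *planted clause* is formed by choosing a uniform ordered tuple of $K$ distinct unknowns, and negating some of them so that the truth values of the literals under $s$ are distributed as $Q$. In a *uniform clause* the negations are uniformly random.

**Assumption P** *Let $\delta>0$, and let $Q$ be a fixed nonuniform distribution with a strictly positive $t$-flat density. No polynomial-time algorithm, given $O((N')^{t/2-\delta})$ clauses, accepts planted clauses with probability at least $2/3$ for every $s$ and rejects uniform clauses with probability at least $2/3$.*

This follows from Conjecture 1.5 of Feldman, Perkins and Vempala [FPV18]. Their conjecture concerns a planting distribution mixed with a constant fraction of the uniform one, and every strictly positive $Q$ has that form.

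**Theorem 9** *Suppose Assumption P holds. Let $k,\eta,\delta,t,\epsilon$ be as in Theorem 6. No polynomial-time algorithm solves $\mathrm{MAJ}(k,\eta,\epsilon)$ from $O(n^{t/2-\delta})$ examples.*

**Proof:** Use the mixture of Theorem 6. Let $Q=Q_0\otimes Q_1$, a density on $2M$ bits. By Lemma 3 it is strictly positive and $t$-flat, and it is nonuniform because $Q_0\ne Q_1$. Arrange the unknowns in $M$ rows of length $N=\lfloor N'/M\rfloor$, and let $n=2MN$.

To produce an example, first choose $y$, taking $y=0$ with probability $\theta$. Look at the first half of each clause if $y=0$, and at the second half if $y=1$. Read clauses until, for every $j$, the $j$th literal of this half has its unknown in row $j$. Let $i_j$ be the position of that unknown in its row, and let $e_j=1$ if it is negated. This defines $x\in X_N$.

Each clause qualifies with probability bounded below by a constant, and whether it does depends only on its unknowns. So for planted clauses the $i_j$ are independent and uniform, and given them, $v_s(x)$ has density $Q_y$. The example is thus drawn from $\mathcal P_s$. For uniform clauses it is drawn from $\mathcal P_*$.

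By Markov's inequality, with probability $0.99$ we need only $O(n^{t/2-\delta})$ clauses to run Test-Mixture. If they run out, we reject. The resulting algorithm contradicts Assumption P. ■

### 5.2 A REDUCTION FROM NOISY PARITY EQUATIONS

Assumption P covers all planting distributions, including our rather unusual one. We now show that the hardness of parity constraints alone rules out a polynomial-time learner.

A *$K$-sparse equation with noise $\nu$* consists of a uniformly random set of $K$ unknowns together with their sum modulo 2, flipped with probability $\nu$. All equations use the same uniformly random assignment. The following assumption is known as sparse LPN, or noisy XOR. Assumptions of this kind go back to [Fei02, Ale03].

**Assumption X** *There is a constant $\kappa\in(0,1/2)$ such that, for all sufficiently large $K$ and every constant $\nu\in(0,1/2)$, no polynomial-time algorithm distinguishes with advantage $1/2$ between $(N')^{\kappa K}$ such equations in $N'$ unknowns and equations with uniformly random right-hand sides.*

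Parity equations let us sample only certain densities. Call a density on $\{0,1\}^M$ *elementary* if it has the form
$$H=\prod_i(1+\xi_i\chi_{S_i}),$$
where $\xi_i=\pm1$ and the $S_i$ are pairwise disjoint sets of size at least $t$. The empty product is allowed. For $0<\rho<1$, its *$\rho$-damped* version is $H^\rho=\prod_i(1+\rho\xi_i\chi_{S_i})$. Both are $t$-flat densities.

Our plan is to lengthen the gate and choose a completion for which $Q_0$ and $Q_1$ are convex combinations of damped elementary densities. Use the witness of Lemma 2, and let $g=tm$. The mixture now has $9t^4+t+1$ concepts. Let $U$ be the set of coordinates of $u$. Let $\mathcal A$ be the finite set of elementary densities that vanish on the gate, that is, at all points with $u=0$.

**Lemma 10** *Every $t$-flat function that vanishes on the gate is a linear combination of members of $\mathcal A$.*

**Proof:** Write $\equiv$ for equality modulo the span of $\mathcal A$. A $t$-flat function is a combination of characters $\chi_{I\cup S}$, where $I\subseteq U$, the set $S$ is disjoint from $U$, and $I\cup S$ is empty or has size at least $t$.

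Take such a character, and let $J\subseteq U\setminus I$ have size at least $t$. Then $1-\chi_J\in\mathcal A$. If $I\cup S\neq\emptyset$, then also $(1-\chi_J)(1+\chi_{I\cup S})\in\mathcal A$. In either case $(1-\chi_J)\chi_{I\cup S}\equiv0$, which says that
$$\chi_{I\cup S}\equiv\chi_{I\cup J\cup S}.\tag{3}$$

We claim that $\chi_{I\cup S}\equiv\chi_{U\cup S}$. If $|I|\le g-t$, take $J=U\setminus I$ in (3). Otherwise $|I|>2t$, since $g\ge3t$. Choose $I'\subset I$ of size $t$, and apply (3) to $\chi_{I'\cup S}$, once with $J=I\setminus I'$ and once with $J=U\setminus I'$. This proves the claim.

By linearity, every $t$-flat function $R$ satisfies $R(u,z)\equiv\chi_U(u)R(0,z)$. The right side is zero if $R$ vanishes on the gate. ■

**Lemma 11** *There is a completion such that, for all $\rho<1$ sufficiently close to 1, both $Q_0$ and $Q_1$ are convex combinations of $\rho$-damped elementary densities.*

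**Proof:** Divide $U$ into $m$ sets $U_1,\dots,U_m$ of size $t$. For $a\in\{0,1\}^m$, the function
$$H_a(u,z)=\prod_{i=1}^m\bigl(1+(-1)^{a_i+z_i}\chi_{U_i}(u)\bigr)$$
is an elementary density. On the gate it equals $2^m$ at $z=a$ and 0 elsewhere. For a function $R$ of $z$, define $\mathrm{Ext}(R)=2^{-m}\sum_aR(a)H_a$. This function is $t$-flat and agrees with $R$ on the gate. If $R\ge0$, it is a nonnegative combination of elementary densities. We take
$$W=\mathrm{Ext}(w)+\Lambda\sum_{H\in\mathcal A}H$$
for a large constant $\Lambda$. Then $W$ is $t$-flat and equals $w$ on the gate.

Let $w_y=w+\lambda_y\psi$. We have $w_0(z)=w(z)f(0,z)/\theta$ and $w_1(z)=w(z)(1-f(0,z))/(1-\theta)$, so both are bounded below by some $\zeta>0$. The function
$$\mathrm{Ext}(w)+\lambda_yG\psi-\zeta-\mathrm{Ext}(w_y-\zeta)$$
is $t$-flat and vanishes on the gate. By Lemma 10 it is a linear combination of members of $\mathcal A$. Choose $\Lambda$ larger than the absolute values of all the coefficients, for both values of $y$. Then $W+\lambda_yG\psi$ equals $\zeta$ plus a nonnegative combination of elementary densities.

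Since $\theta\lambda_0+(1-\theta)\lambda_1=0$, averaging over $y$ shows that $W\ge\zeta$. So $W$ is a completion. Moreover,
$$Q_y=\zeta/Z+\sum_H\pi_HH,$$
where the sum is over elementary densities and all $\pi_H\ge0$.

It remains to introduce the damping. We can write
$$Q_y-\sum_H\pi_HH^\rho=\zeta/Z+\sum_{|S|\ge t}a_S(\rho)\chi_S,$$
where each $a_S(\rho)$ tends to 0 as $\rho\to1$. Once $\sum_S|a_S(\rho)|\le\rho\zeta/Z$, the right side is a nonnegative combination of 1 and the functions $1\pm\rho\chi_S$. So $Q_y$ is a nonnegative combination of $\rho$-damped elementary densities. Taking averages shows that the coefficients sum to 1. ■

**Theorem 12** *Suppose Assumption X holds. For all sufficiently large $k$ there is an integer $d=\Omega(k^{1/4})$ with the following property. For every $\eta\in(0,1/4]$ there is an $\epsilon>0$, independent of $n$, such that no polynomial-time algorithm solves $\mathrm{MAJ}(k,\eta,\epsilon)$ from $O(n^d)$ examples.*

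**Proof:** For large $K$, let $d=\lfloor\kappa K/3\rfloor$ and $t=K\lceil K/d\rceil=O(K)$. Choose the largest $K$ with $9t^4+t+1\le k$. Then $d=\Omega(k^{1/4})$.

Every integer $a\ge t$ is a sum of integers in $[K-d,K]$. To see this, start with $\lceil a/K\rceil$ copies of $K$. Their total exceeds $a$ by less than $K\le d\lceil a/K\rceil$, so it is enough to reduce each copy by at most $d$.

Use the completion of Lemma 11. Choose a rational $\nu>0$ so small that the lemma applies with $\rho=(1-2\nu)^M$. Set aside $d$ of the $N'$ unknowns, arrange the others in $M$ rows of length $N=\lfloor(N'-d)/M\rfloor$, and let $n=2MN$. The values in these rows form the secret $s$. Suppose for now that we know the values of the $d$ unknowns set aside.

To produce an example, choose $y$ with $\mathbf{Pr}[y=0]=\theta$, and then choose a density $H^\rho$ from the convex combination for $Q_y$. For each factor $1+\rho\xi\chi_S$ of $H^\rho$, do the following with new equations.

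1. Split $S$ into pieces with sizes in $[K-d,K]$.
2. For each piece $J$, wait for an equation consisting of one unknown from each row in $J$, together with the first $K-|J|$ of the unknowns set aside. Subtract the known values from its right-hand side.
3. Add these equations. This gives independent uniform indices $i_j$ for $j\in S$, and a bit $b$ equal to $\bigoplus_{j\in S}s_{j,i_j}$ plus independent noise. At most $M$ equations were added, so $b$ is correct with probability at least $(1+\rho)/2$. Flip $b$ with a suitable probability to make this exactly $(1+\rho)/2$.
4. Choose the bits $e_j$ for $j\in S$ uniformly, subject to $(-1)^{b+\sum_{j\in S}e_j}=\xi$.

For rows that belong to no factor, choose $(i_j,e_j)$ uniformly.

Given the indices, $\chi_S(v_s(x))$ equals $\xi$ with probability $(1+\rho)/2$, and the bits $e_j$ for $j\in S$ are uniform given their parity. So the part of $x$ in rows $S$ has density $1+\rho\xi\chi_S(v_s(x))$. Different factors use disjoint rows and independent equations. The example is therefore drawn from $\mathcal P_s$. If instead the right-hand sides are random, then each $b$ is uniform, and the example is drawn from $\mathcal P_*$ whatever values we subtracted.

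An equation has the form required in step 2 with probability $N^{|J|}/\binom{N'}{K}=\Omega(N^{-d})$. So one run of Test-Mixture uses $O(N^{2d})$ equations in expectation.

Run the test for each of the $2^d$ possible values of the unknowns set aside, and accept if any run accepts. Make the probability of accepting $\mathcal P_*$ at most $2^{-d}/100$ in each run. Since $2d<\kappa K$, the equations run out with probability $o(1)$. We accept noisy equations with probability at least $0.74-o(1)$, and random ones with probability at most $0.01+o(1)$. This contradicts Assumption X. ■

An algorithm for mixtures of $n$ disjunctions that runs in time polynomial in $n$ and $1/\epsilon$ would handle every fixed $k$ with the same exponent. By Theorems 9 and 12, no such algorithm exists if either assumption holds.

## 6 REMARKS AND OPEN PROBLEMS

In our mixtures the probability of a positive label always lies in $[0,\eta]\cup[1-\eta,1]$. Rounding a good model of probability therefore gives a good hypothesis for the majority concept. So the lower bounds also apply to learning a $k$-mixture with a model of probability, and to distribution-free learning of coverage functions of size $k$ from such labels, at an accuracy depending on $k$. They apply to Sloan's model as well, even against an adversary who only consults a few fixed disjunctions.

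We have not determined the constant in the exponent. With polynomially many statistical queries, the tolerance needed lies between roughly $n^{-k/4}$ and $n^{-k}$. About half of our concepts are spent on the complement of the gate, and a cheaper way to hide the distribution would narrow the gap.

The error bound in Theorem 6 is $\eta2^{-O(k^3)}$. We do not know whether the exponent is still linear in $k$ when the error bound is $1/\mathrm{poly}(k)$. We also do not know whether Assumption X alone implies a linear exponent.

## APPENDIX

**Proof of Theorem 8:** Let $p(x)=\sum_ip_ic_i(x)$. Let $\mathcal T$ be the set of monotone terms with at most $k$ variables, including the constant 1. It has at most $L=(n+1)^k$ members.

We use the observation behind [BC92, Theorem 4]: every example $x$ satisfies some $T\in\mathcal T$ such that $p(x')\ge p(x)$ for all $x'$ satisfying $T$. To form $T$, take one variable set to 1 in $x$ from each disjunction that $x$ satisfies.

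Let $\gamma=1/\lceil4/(\epsilon\alpha)\rceil$ and $\tau=\gamma^2/(3L)$. We build a decision list $\tilde p$. Let $R$ be the indicator of the examples not yet assigned a value. For $\lambda=1-\gamma,1-2\gamma,\dots,0$ in turn, do the following.

1. Query $\mathbf E_{\mathcal D}[R(x)T(x)(y-\lambda)]$ for all $T\in\mathcal T$.
2. If some answer is at least $2\tau$, assign the value $\lambda$ to the unassigned examples satisfying that $T$, and return to step 1. Otherwise go on to the next $\lambda$.

At the end, assign 0 to all remaining examples. Each assignment in step 2 has true expectation at least $\tau$, and so covers probability at least $\tau$. There are thus at most $L(1/\tau+1/\gamma)$ queries.

When stage $\lambda$ ends, every expectation in step 1 is at most $3\tau$. By the observation above, the examples with $p>\lambda$ are covered by terms of $\mathcal T$ on which $p>\lambda$ throughout. Writing $a_+=\max(a,0)$, we therefore have $\mathbf E_{\mathcal D}[R\cdot(p-\lambda)_+]\le3\tau L$ at that time.

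An example with $\tilde p=\lambda<1-\gamma$ was still unassigned when stage $\lambda+\gamma$ ended. An example with $\tilde p=1-\gamma$ has $p-\tilde p\le\gamma$. Summing over the stages,
$$\mathbf E_{\mathcal D}[(p-\tilde p)_+]\le\gamma+3\tau L/\gamma=2\gamma.$$
Every assignment, including the last, makes a nonnegative contribution to $\mathbf E_{\mathcal D}[p-\tilde p]$. Hence $\mathbf E_{\mathcal D}|p-\tilde p|\le4\gamma\le\epsilon\alpha$.

Output the hypothesis $h$ that is 1 exactly where $\tilde p>1/2$. If $h(x)\ne c_1(x)$, then $|p(x)-\tilde p(x)|\ge\alpha$. By Markov's inequality, this happens with probability at most $\epsilon$. ■
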